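# Binary Discrimination Methods Can Be Worse Than Guessing for High Dimensional Data with a Geometric Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the error rates of Mean Difference, Support Vector Machine, Distance Weighted Discrimination and Maximal Data Piling can be when one class is a translate of the other. With $n$ observations per class the error never exceeds $3/4$, and this constant is sharp under the asymptotic geometric representation. We construct Gaussian mixtures for which the Bayes error tends to zero as the dimension grows, while the error of each method tends to $(3n+1)/(4n+2)$. This is the exact worst case for $n=1$, and for Mean Difference it is the worst case up to $o(1/n)$. With unequal sample sizes, the bias-corrected classifiers can have error arbitrarily close to one. Holding out one observation from each class removes the phenomenon.

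## 1 Introduction

The error rates of linear classifiers for high dimension, low sample size (HDLSS) data have been analyzed by Hall et al. (2005), Chan and Hall (2009), Aoshima and Yata (2014) and Nakayama et al. (2017). Two limiting behaviors appear in these works as the dimension $d$ grows. Either new data are classified perfectly, or a bias sends all of them to one class, which gives average error $1/2$. In Nakayama (2026) other limits are obtained for spiked models, in which the data no longer approach the vertices of a regular simplex.

In Bolivar-Cime and Cordova-Rodriguez (2018) the classes differ by a translation $v_d$, and little more than the simplex representation is assumed. They consider Mean Difference (MD), Support Vector Machine (SVM), Distance Weighted Discrimination (DWD) (Marron et al. (2007)) and Maximal Data Piling (MDP) (Ahn and Marron (2010)). For equal sample sizes, the four error rates tend to zero when $\|v_d\|$ is of order $d^{1/2}$. When $\|v_d\|\ll d^{1/2}$ the methods are *strongly inconsistent*, meaning that their normal vectors become orthogonal to $v_d$. The authors point out that, even then, a bias-corrected classifier can have vanishing error.

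Here we ask the opposite question: *how large can the error be in the strongly inconsistent case?* Orthogonality suggests the answer $1/2$. We prove that the sharp bound for equal sample sizes is $3/4$. For any prescribed separation $1\ll\|v_d\|\ll d^{1/2}$, we give one model in which the limiting error of all four methods increases with the sample size, from $2/3$ to $3/4$. For unequal sample sizes $m<n$, bias correction can raise the error from $1/2$ to about $1-m/(2(m+n))$. The corresponding upper bound comes from the Manickam–Miklós–Singhi problem on nonnegative subset sums.

Performance below chance was studied by Kowalczyk and Chapelle (2005), under the name anti-learning, for special finite configurations of points. The closest work is Bleakley and Ramdas (2026). They consider one observation per class, in which case the four methods reduce to the nearest neighbor rule. They prove that this rule beats chance for Gaussian translates and that it can fail for general pairs of distributions. Their example on the line has error $0.508$, and its classes are not translates. Our results show that the failure occurs for translates at every sample size, and they determine its extent.

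Section 2 describes the model and the methods. Equal sample sizes are treated in Section 3 and the bias-corrected classifiers in Section 4. Section 5 gives a remedy. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Geometric representation and discrimination methods

### 2.1 The model

Let $N=m+n$, let $Z_0,Z_1,\ldots,Z_N$ be independent copies of a random vector $Z\in\mathbb R^d$, and let $v=v_d\neq0$. The training data are $X_i=Z_i+v$, $i\le m$, from the class $C_+$, and $Y_j=Z_{m+j}$, $j\le n$, from the class $C_-$. Whenever SVM, DWD or MDP is used, we assume that these points are affinely independent with probability one. This holds if $Z$ has a density and $d\ge N-1$.

An affine function $f$ with gradient $w$ assigns $x$ to $C_+$ when $f(x)>0$, and to $C_-$ otherwise. Its error rates, averaged over the training data, are

$$e_+=P(f(Z_0+v)\le0),\qquad e_-=P(f(Z_0)>0),\qquad e=(e_++e_-)/2.$$

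The hypotheses of Bolivar-Cime and Cordova-Rodriguez (2018) are that $Z$ has mean zero and covariance matrix $\Sigma_d$, that $\|v_d\|d^{-1/2}\to c\in[0,\infty]$, and that, as $d\to\infty$,

(i) $\|Z_1\|^2/d\xrightarrow{P}\sigma^2$ and $\|Z_1-Z_2\|^2/d\xrightarrow{P}2\sigma^2$ for some $\sigma>0$;

(ii) $v_d^\top\Sigma_dv_d=o(d\|v_d\|^2)$.

The strongly inconsistent case is $c=0$.

### 2.2 The methods

Put $u=\overline X-\overline Y$ and $x^*=(\overline X+\overline Y)/2$. Let $\mathcal C$ be the span of the residuals $X_i-\overline X$ and $Y_j-\overline Y$, let $\Pi$ be the orthogonal projection onto $\mathcal C$, and let $Q=I-\Pi$. Then

$$f_{\rm MD}(x)=\langle u,x-x^*\rangle,\qquad f_{\rm MDP}(x)=\langle Qu,x-x^*\rangle .$$

The *margins* $r_1,\ldots,r_N$ of $f$ are the numbers $f(X_i)$ and $-f(Y_j)$. Among functions with $\|w\|=1$ and positive margins, SVM maximizes $\min_k r_k$ and DWD minimizes $\sum_k1/r_k$.

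Multiplying $f$ by a positive number does not change the classifier. We scale $f_{\rm SVM}$ and $f_{\rm DWD}$ so that their gradients lie in $u+\mathcal C$.

## 3 Worst-case behavior of the error rates

The first result holds in every dimension and requires no moments.

**Theorem 3.1** *Let $m=n$. For MD, SVM, DWD and MDP,*

$$P(\langle w,v\rangle<0)\le\frac12\qquad\text{and}\qquad e\le\frac34 .$$

The next theorem shows that the geometric representation does not improve the constant $3/4$.

**Theorem 3.2** *Let $\rho_d\to\infty$ with $\rho_d=o(d^{1/2})$. There is a sequence of models satisfying (i) and (ii), in which $\|v_d\|=\rho_d$ and $Z$ is a finite mixture of Gaussian distributions with identity covariance, such that the following hold as $d\to\infty$.*

*(a) There is a nonrandom hyperplane whose error tends to zero and whose normal vector forms with $v_d$ an angle tending to zero.*

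*(b) For every fixed $m=n\ge1$, each of MD, SVM, DWD and MDP satisfies*

$$e_+\to\frac{2n}{2n+1},\qquad e_-\to\frac{n+1}{2n+1},\qquad e\to\frac{3n+1}{4n+2}=\frac34-\frac1{8n+4}.$$

Thus the classes can be told apart almost perfectly, and yet both error rates of each method exceed $1/2$. With twenty observations per class the limit of $e$ is $61/82\approx0.744$.

The mechanism is as follows. One of the $2n+1$ noise vectors has a much larger projection on $v_d$ than the others, and it is also slightly farther from them. If it belongs to the sample from $C_-$, then $\langle w,v_d\rangle<0$. Its extra distance places the hyperplane between $Z_0$ and $Z_0+v_d$, so both points are misclassified. In the other cases exactly one of them is misclassified. This gives $e\to\frac12+\frac12\cdot\frac n{2n+1}$.

For MD the construction is also optimal to the next order.

**Theorem 3.3** *Let $W_n$ be the supremum of the error $e$ of MD with $m=n$, over all dimensions, all distributions of $Z$ and all $v\ne0$. Then $W_1=2/3$ and*

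$$W_n=\frac{3n+1}{4n+2}+o\!\left(\frac1n\right)\qquad\text{as }n\to\infty.$$

Since the four methods coincide when $n=1$, the value $2/3$ is the exact worst case for all of them.

**Remark 3.1** *The mixtures of Theorem 3.2 have a slowly growing number of components. Three components already give the limiting error $29/54>1/2$ for $n=1$ (see Section 6.4).*

It is known that the methods agree on a regular simplex (Hall et al. (2005), Bolivar-Cime and Cordova-Rodriguez (2018)). This is not enough for Theorem 3.2, because the new datum lies on the limiting hyperplane. We need agreement in the first order perturbation as well.

**Lemma 3.1** *Suppose that all squared distances between the $N+1$ points $x,X_1,\ldots,Y_n$ lie in $[\ell(1-\eta),\ell(1+\eta)]$, where $\ell>0$ and $\eta$ is small in terms of $N$. Then $f_{\rm SVM}=f_{\rm MDP}$,*

$$\|\Pi u\|^2=O(\ell\eta^2),\qquad f_{\rm MDP}(x)=f_{\rm MD}(x)+O(\ell\eta^2).$$

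*If $m=n$, then also $f_{\rm DWD}(x)=f_{\rm MD}(x)+O(\ell\eta^2)$. The constants depend only on $N$.*

## 4 Worst-case behavior of the bias-corrected classifiers

If $m<n$, $c=0$ and (i) holds, then MD and SVM assign a new datum to $C_-$ with probability tending to one, so $e\to1/2$. This bias is removed by the corrected MD of Chan and Hall (2009) and Aoshima and Yata (2014), and by the corrected SVM of Nakayama et al. (2017). Let $S_\pm$ be the sample covariance matrices and $\kappa=\operatorname{tr}S_+/m-\operatorname{tr}S_-/n$. The corrected classifiers are

$$f_{\rm BCMD}=f_{\rm MD}+\frac\kappa2,\qquad f_{\rm BCSVM}=f_{\rm SVM}+\frac\kappa2\,\frac{\|w_{\rm SVM}\|^2}{\|u\|^2}.\tag{1}$$

Call $(N,m)$ an *MMS pair* if, for any $N$ real numbers with nonnegative sum, at least a fraction $m/N$ of the $m$-element subsets have nonnegative sum. This holds when $m$ divides $N$, since a random partition into blocks of size $m$ always has a nonnegative block. It also holds for $N\ge8m^2$ (Chowdhury et al. (2014)) and for $N\ge10^{46}m$ (Pokrovskiy (2015)). The Manickam–Miklós–Singhi conjecture asserts it for $N\ge4m$, and a proof is given in the preprint of Fan and Chen (2026).

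**Theorem 4.1** *Let $2\le m\le n$.*

*(a) In the models of Theorem 3.2, both classifiers in (1) satisfy*

$$e_+\to\frac{N-1}{N+1},\qquad e_-\to\frac n{N+1},\qquad e\to1-\frac{m+3}{2(N+1)}.$$

*(b) Let $(N,m)$ be an MMS pair. Then the corrected MD satisfies $e\le1-m/(2N)$ in every model. The corrected SVM satisfies $\limsup_{d\to\infty}e\le1-m/(2N)$ if (i) holds and $c=0$.*

The values in (a) and (b) differ by less than $3/(2N)$. For $m=10$ and $n=90$, the correction raises the limiting error from $0.5$ to more than $0.935$, and the upper bound is $0.95$.

This is compatible with the consistency theorem of Aoshima and Yata (2014), which for fixed sample sizes assumes

$$v_d^\top\Sigma_dv_d=o(\|v_d\|^4),\qquad\operatorname{tr}\Sigma_d^2=o(\|v_d\|^4).\tag{2}$$

When $c=0$, the first condition in (2) is stronger than (ii).

## 5 A rule that is never worse than guessing

Let $m,n\ge2$, and compute a direction $w$ without using $X_m$ and $Y_n$. The *hold-out rule* assigns $x$ to the class of whichever of $X_m$ and $Y_n$ is nearer to it after projection on $w$. Ties are decided by a fair coin.

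**Theorem 5.1** *For every distribution of $Z$ and every way of computing $w$, the hold-out rule has $e\le1/2$. If $w$ is the mean difference of the remaining data, then $e\to0$ under (2), and also under (i) and (ii) with $0<c\le\infty$.*

No rule can guarantee a limit below $1/2$ when $c=0$. To see this, take $Z$ Gaussian with variance $\lambda$ along $v_d$ and variance one in the orthogonal directions, where $\|v_d\|^2\ll\lambda\ll d$. Then (i) and (ii) hold, and the total variation distance between the classes tends to zero. Hence the hold-out rule has the smallest possible worst-case limiting error for every $c$.

## 6 Technical details

Write $A=\{1,\ldots,m\}$, $B=\{m+1,\ldots,N\}$ and $s_i=\langle v,Z_i\rangle$. A bar with subscript $A$ or $B$ denotes an average over that set.

Since $f(Z_0+v)=f(Z_0)+\langle w,v\rangle$, the points $Z_0$ and $Z_0+v$ can both be misclassified only if $\langle w,v\rangle<0$. Therefore every linear rule satisfies

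$$e\le\tfrac12+\tfrac12P(\langle w,v\rangle<0).\tag{3}$$

### 6.1 Proof of Theorem 3.1

Form a second training set by placing $Z_j+v$, $j\in B$, in $C_+$ and $Z_i$, $i\in A$, in $C_-$. It has the same distribution as the first. Let $w'$ be its normal vector. By (3), it suffices to show that $\langle w,v\rangle$ and $\langle w',v\rangle$ cannot both be negative.

For MD we have $w+w'=2v$. For MDP the two sets have the same $Q$, so $w+w'=2Qv$. In both cases $\langle w+w',v\rangle\ge0$.

For SVM and DWD, let $f$ be optimal for the first set, with $\|w\|=1$ and $\langle w,v\rangle<0$. The margins of $-f$ on the second set are

$$-f(Z_j+v)=r_j+|\langle w,v\rangle|\quad(j\in B),\qquad f(Z_i)=r_i+|\langle w,v\rangle|\quad(i\in A).$$

Hence the second set has a strictly better optimal value than the first. If $\langle w',v\rangle<0$ too, the reverse would also hold, which is impossible. ∎

### 6.2 Proof of Lemma 3.1

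By scaling, take $\ell=1$. Denote the points by $P_0,\ldots,P_N$. For coefficient vectors $\alpha,\beta$ with zero sums,

$$\Big\langle\sum_i\alpha_iP_i,\sum_j\beta_jP_j\Big\rangle=-\frac12\sum_{i,j}\alpha_i\beta_j\|P_i-P_j\|^2=\frac12\alpha^\top\beta+O(\eta\|\alpha\|\|\beta\|).\tag{4}$$

The coefficients of a vector in $\mathcal C$ sum to zero in each class and vanish at $x$. They are therefore orthogonal to the coefficients of $u$ and of $x-x^*$. By (4),

$$\|\Pi u\|=O(\eta),\qquad\|\Pi(x-x^*)\|=O(\eta),\qquad\|u\|^2=\frac1{2m}+\frac1{2n}+O(\eta).\tag{5}$$

Thus $f_{\rm MD}(x)-f_{\rm MDP}(x)=\langle\Pi u,\Pi(x-x^*)\rangle=O(\eta^2)$.

*SVM.* By (4) and (5), the coefficients of $Qu=u-\Pi u$ differ from those of $u$ by $O(\eta)$. So $Qu$ is the difference of two points in the convex hulls of the classes. The gap between the classes along a unit vector $w$ is then at most $\langle w,Qu\rangle\le\|Qu\|$. This bound is attained only at $w=Qu/\|Qu\|$, along which each class projects to a single point. Hence $f_{\rm SVM}=f_{\rm MDP}$.

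*DWD.* Let $m=n$. The Lagrange conditions give, after scaling,

$$\sum_{i\in A}r_i^{-2}=\sum_{j\in B}r_j^{-2}=:M,\qquad w=\sum_{i\in A}\alpha_iP_i-\sum_{j\in B}\alpha_jP_j,\qquad\alpha_k=\frac{r_k^{-2}}M.\tag{6}$$

The weights decrease with the margins, so Chebyshev's sum inequality yields

$$\langle w,u-w\rangle=\sum_{k=1}^N(1/n-\alpha_k)r_k\ge0.$$

As $u-w\in\mathcal C$, it follows that $\|u-w\|^2\le\langle u,u-w\rangle\le\|\Pi u\|\|u-w\|$. Thus $u-w$ and $\Pi w$ have norm $O(\eta)$, and each margin is within $O(\eta)$ of its class average.

By the first equation in (6), the ranges of the margins in the two classes overlap. Moreover $\bar r_A+\bar r_B=\langle w,u\rangle=1/n+O(\eta)$. So every margin equals $1/(2n)+O(\eta)$.

Expand each side of that equation around its class average. The linear terms cancel, which gives $\bar r_A^{-2}=\bar r_B^{-2}+O(\eta^2)$. Hence $f_{\rm DWD}(x^*)=(\bar r_A-\bar r_B)/2=O(\eta^2)$, and

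$$f_{\rm DWD}(x)=f_{\rm MD}(x)-\langle u-w,\Pi(x-x^*)\rangle+f_{\rm DWD}(x^*)=f_{\rm MD}(x)+O(\eta^2).\qquad∎$$

Since $\|w_{\rm SVM}\|^2=\|u\|^2-\|\Pi u\|^2$, the same hypotheses give

$$f_{\rm BCSVM}(x)=f_{\rm BCMD}(x)+O(\ell\eta^2).\tag{7}$$

### 6.3 Proof of Theorem 3.2 and Theorem 4.1(a)

We use two classical devices. Arbitrary dissimilarities become squared Euclidean distances after a large constant is added (Lingoes (1971)). A sum of sufficiently heavy-tailed variables is dominated by its largest term (Darling (1952)).

**The construction.** Put $\theta=\max(\rho_dd^{-1/2},\rho_d^{-1})$, $\varepsilon=\theta^{1/2}\rho_dd^{1/2}$ and $L=\theta^{1/2}d$. As $\theta\to0$,

$$\rho_d^2+d^{1/2}\ll\varepsilon\ll L\ll d,\qquad\varepsilon^2/L\ll\rho_d^2.\tag{8}$$

Fix $K\ge2$ for the moment. For $1\le j\le K$ let

$$g_j=K^{j-K-1},\qquad\lambda_j=K^{(K+1)(j-K)}.$$

Let $\Gamma$ be the symmetric matrix with zero diagonal and $\Gamma_{jk}=\lambda_k(1-g_j)$ for $j<k$. For large $d$ the matrix $(LI-\varepsilon\Gamma)/2$ is positive definite. Choose $\mu_1,\ldots,\mu_K\in\mathbb R^d$ with this Gram matrix, so that

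$$\|\mu_j-\mu_k\|^2=L+\varepsilon\Gamma_{jk}\qquad(j\ne k).$$

Let $v'$ be the vector in their span with $\langle v',\mu_j\rangle=\varepsilon\lambda_j$ for all $j$. Then $\|v'\|^2=O(\varepsilon^2/L)=o(\rho_d^2)$. Set $v_d=v'+v''$, where $v''$ is orthogonal to the span and $\|v_d\|=\rho_d$. Finally, let

$$Z=\mu_J-\bar\mu+G,$$

where $\bar\mu$ is the average of the $\mu_j$, the *level* $J$ is uniform on $\{1,\ldots,K\}$, and $G$ is an independent standard Gaussian vector.

Since $\|\mu_j-\bar\mu\|^2\le2L=o(d)$, conditions (i) and (ii) hold with $\sigma=1$, uniformly in $K$. Along $v''$ the classes are normal with unit variance, and their means differ by $\|v''\|\sim\rho_d$. This gives Theorem 3.2(a).

**The limiting scores.** Condition on the levels $J_0,\ldots,J_N$, and suppose that they are distinct. The probability of a repetition is at most $N(N+1)/(2K)$. Write $\lambda(i)=\lambda_{J_i}$, $g(i)=g_{J_i}$ and $\Gamma(i,j)=\Gamma_{J_iJ_j}$. For $P_i=Z_i+y_iv_d$ with $y_i\in\{0,1\}$, and $i\neq j$,

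$$\|P_i-P_j\|^2=2d+L+\varepsilon\big[\Gamma(i,j)+2(y_i-y_j)(\lambda(i)-\lambda(j))\big]+O_p(d^{1/2}+\rho_d^2).\tag{9}$$

The remainder is $o_p(\varepsilon)$ by (8). Lemma 3.1 and (7) apply with $\ell=2d+L$ and $\eta=O_p(\varepsilon/d)$, and their error terms are also $o_p(\varepsilon)$. It is therefore enough to treat MD with $m=n$ and the corrected MD.

We have $2f_{\rm MD}(x)=\|x-\overline Y\|^2-\|x-\overline X\|^2$. For a set $E$ of $k$ indices,

$$\|x-\bar P_E\|^2=\frac1k\sum_{j\in E}\|x-P_j\|^2-c_k\sum_{\{i,j\}\subset E}\|P_i-P_j\|^2,\qquad c_k=\frac1{k^2}.$$

The bias correction replaces $c_k$ by $1/(k(k-1))$. In both cases the constant $2d+L$ cancels between the classes. Define

$$F(E)=\frac1k\sum_{j\in E}\Gamma(0,j)-c_k\sum_{\{i,j\}\subset E}\Gamma(i,j).$$

By (9), $2f(Z_0+v_d)/\varepsilon$ and $2f(Z_0)/\varepsilon$ converge in probability to

$$T_+=F(B)-F(A)+2(\lambda(0)-\bar\lambda_B),\qquad T_-=F(B)-F(A)+2(\lambda(0)-\bar\lambda_A),$$

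respectively.

**Their signs.** Let $t$ be the index with the highest level. The terms not involving $t$ contribute $O(K^{-K-1})$ to $T_\pm/\lambda(t)$, with constants depending only on $N$. If $t$ belongs to the training class $E$ of size $k$, the terms of $F(E)/\lambda(t)$ involving $t$ add up to

$$\varphi=\frac{1-g(0)}k-c_k\sum_{j\in E\setminus\{t\}}(1-g(j)).$$

Take $K$ large in terms of $N$. Without correction, $\varphi=k^{-2}+O(1/K)>0$. With correction, $\varphi=(\bar g_{E\setminus\{t\}}-g(0))/k$. Since consecutive $g_j$ have ratio $K$, in this case $K^{-K}/(2k)\le|\varphi|\le1/K$. Also, $\varphi<0$ exactly when $0$ has the highest level in $\{0\}\cup(E\setminus\{t\})$.

In both cases $\varphi$ dominates the neglected terms. The signs are therefore those of the following leading terms.

| Position of $t$ | $T_+/\lambda(t)$ | $T_-/\lambda(t)$ | Error in $C_+$ | Error in $C_-$ |
|---|---|---|---|---|
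| $t\in B$ | $\varphi-2/n$ | $\varphi$ | yes | if $\varphi>0$ |
| $t\in A$ | $-\varphi$ | $-\varphi-2/m$ | if $\varphi>0$ | no |
| $t=0$ | $2$ | $2$ | no | yes |

Given that the levels are distinct, their order is uniformly distributed. Without correction, the two error probabilities are thus $N/(N+1)$ and $(n+1)/(N+1)$. With correction, $P(\varphi>0\mid t\in E)=(k-1)/k$, and they are $(N-1)/(N+1)$ and $n/(N+1)$.

**Letting $K$ grow.** Choose an increasing sequence $d_K$ such that, for $d\ge d_K$, the model with $K$ components exists and has two properties. First, $\|v'\|\le\rho_d/K$. Second, its error rates are within $(N+1)^2/K$ of the values above, for every $N\le K$ for which $K$ is large enough for the sign analysis. Use this model for $d_K\le d<d_{K+1}$. All the stated limits then hold for every fixed pair of sample sizes. ∎

### 6.4 Proof of Theorem 3.3

The lower bounds follow from Theorem 3.2. For the upper bounds, choose a test index $k\in\{0,\ldots,2n\}$ and split the other indices into sets $A$ and $B$ of size $n$. Put

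$$D=\|Z_k-\bar Z_B\|^2-\|Z_k-\bar Z_A\|^2,\qquad a=|s_k-\bar s_A|,\qquad b=|s_k-\bar s_B|.$$

Either set may be translated by $v$ to form $C_+$, and the test point may come from either class. In these four situations the values of $2f_{\rm MD}$, signed so that a positive value is a correct decision, are

$$D+\|v\|^2\pm2b,\qquad-D+\|v\|^2\pm2a.\tag{10}$$

At least one of them is positive. Name the sets so that $a\le b$. Then three errors are possible only if

$$2a<D<2b,\tag{11}$$

in which case we call the split *bad* for $k$. If $q$ is the probability that a given split is not bad, exchangeability gives

$$e\le\tfrac34-\tfrac14q.\tag{12}$$

#### 6.4.1 One observation per class

Relabel the three points so that $s_1\le s_2\le s_3$. Put $p=s_2-s_1$, $p'=s_3-s_2$ and $\Delta_{ij}=\|Z_i-Z_j\|^2$. By reflection we may assume $p\le p'$. If the splits for all three test indices were bad, (11) would give

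$$\Delta_{23}-\Delta_{12}>2p,\qquad\Delta_{13}-\Delta_{23}>2p',\qquad\Delta_{13}-\Delta_{12}<2(p+p').$$

These inequalities are incompatible. So $q\ge1/3$, and $e\le2/3$ by (12).

For Remark 3.1, use the construction of Section 6.3 with $K=3$, $\lambda=(0,0,1)$, $\Gamma_{12}=0$, $\Gamma_{13}=\Gamma_{23}=1$ and $\rho_d=o(d^{1/4})$. With probability $4/27$ the levels are distinct and $J_0\ne3$. Then $(a,b,D)/\varepsilon\to(0,1,1)$, and (10) gives three errors. In all other cases either $|D|$ dominates $a$, $b$ and $\|v\|^2$, or $a\sim b$ dominates $|D|$ and $\|v\|^2$. Both alternatives give two errors. Hence $e\to1/2+1/27=29/54$.

#### 6.4.2 Large samples

Take any sequence of models indexed by $n$. By (12), it suffices to prove that $\liminf(2n+1)q\ge1$. Passing to a subsequence, we may assume $q\to0$.

STEP 1: *Sums of the $s_i$ have no typical size.* Fix a value $z$ of $Z_0$ for which the conditional probability of a split that is not bad is at most $q$. Since (11) involves only differences of the $s_i$, we may subtract $\langle v,z\rangle$ from all of them.

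Take three independent groups of size $n$. Let $a_1\le a_2\le a_3$ be the absolute values of their averages of $s$, and let $F_1,F_2,F_3$ be the squared distances from $z$ to their means. If all three pairs of groups are bad, then

$$2a_1+2a_2<(F_2-F_1)+(F_3-F_2)=F_3-F_1<2a_3.$$

This is impossible when the three $a_i$ lie in one interval $[x,2x]$. Hence $S=s_1+\cdots+s_n$ satisfies

$$\sup_{x\ge0}P(x\le|S|\le2x)\le(3q)^{1/3}\to0.\tag{13}$$

STEP 2: *One observation dominates.* Fix $C>0$ and $0<\beta<1$. Let $x_C$ be the least $x\ge0$ with $nP(|s_1|>x)\le C$. We claim that

$$\omega_n:=\sup_{x\ge x_C}nP(\beta x\le|s_1|\le x)\to0.$$

Otherwise, along a subsequence, there are $x\ge x_C$ with $nP(\beta x\le|s_1|\le x)\ge\omega$ for a fixed $\omega>0$. The event $\max_{1\le i\le n}|s_i|\le x$ has probability at least $e^{-2C}$ for large $n$. If $x=0$, this already contradicts (13).

If $x>0$, condition on that event. The summands are then independent, identically distributed and bounded by $x$, so

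$$\tau^2:=ES^2\ge\omega\beta^2x^2,\qquad ES^4\le32(\tau^4+x^2\tau^2)=O(\tau^4).$$

By the Paley–Zygmund and Markov inequalities, there is a constant $C'$ such that $|S|\in[\tau/2,C'\tau]$ with probability bounded away from zero. This contradicts (13) and proves the claim.

The largest of $|s_0|,\ldots,|s_{2n}|$ is below $x_C$ with probability at most $e^{-2C}$. Also $nP(|s_1|\ge x_C)\le C+\omega_n$. By a union bound over pairs, the second largest is at least $\beta$ times the largest with probability at most

$$e^{-2C}+6(C+\omega_n)\omega_n.$$

Since $C$ and $\beta$ are arbitrary, there are $\beta_n\to0$ such that, with probability tending to one, some index $t$ has $|s_k|<\beta_n|s_t|$ for all $k\ne t$.

STEP 3: *Counting the splits that are not bad.* Fix a sample with such an index $t$, and let $\widetilde Z_i$ be $Z_i$ minus the mean of the $2n+1$ points. Encode a split by signs $\xi_i$, equal to $1$ on $A$ and $-1$ on $B$. For the test index $k$, we have $\bar{\widetilde Z}_A+\bar{\widetilde Z}_B=-\widetilde Z_k/n$, and so

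$$R_k:=\frac D{2|s_t|}=\sum_{i\ne k}\xi_iH_{ki},\qquad H_{ki}=\frac{2n+1}{2n^2|s_t|}\langle\widetilde Z_k,\widetilde Z_i\rangle=H_{ik}.$$

Put $\eta=2\beta_n+1/n$. By (11), a bad split for $t$ has $||R_t|-1|<\eta$, and a bad split for $k\ne t$ has $|R_k|<\eta$. We show that, for uniformly random splits and uniformly over symmetric matrices $H$,

$$P(||R_t|-1|\ge\eta)+\sum_{k\ne t}P(|R_k|\ge\eta)\ge1-o(1).\tag{14}$$

Averaging (14) over the sample gives $(2n+1)q\ge1-o(1)$, as required.

Generate a split by matching the $2n$ indices at random and orienting each pair by an independent fair coin. Given the matching, $R_k$ is a sum of independent signs multiplied by the differences $H_{ki}-H_{kj}$ within pairs.

Call row $k$ *rough* if its off-diagonal entries have range at least $3\eta$. In a rough row, some matched pair has a difference of at least $\eta$ with probability $1-o(1)$. To see this, let $U$ and $V$ index the entries at distance less than $\eta$ from the maximum and from the minimum, respectively. If one of these sets has at most $n^{2/3}$ elements, its extreme entry is matched outside it with probability $1-o(1)$. Otherwise, revealing the partners of $U$ one at a time shows that no pair joins $U$ to $V$ with probability at most $(1-|V|/(2n))^{|U|/2}=o(1)$.

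Reversing such a pair changes $R_k$ by at least $2\eta$. Thus a rough row has $P(|R_k|\ge\eta)\ge1/2-o(1)$. If two rows other than $t$ are rough, (14) follows.

Otherwise there is $j\ne t$ such that no row outside $\{t,j\}$ is rough. By the symmetry of $H$, all the entries $H_{tk}$ and $H_{jk}$ with $k\notin\{t,j\}$ lie in one interval of length $6\eta$. Subtracting a constant from $H$ changes no $R_k$, so we may take this interval to be $[-3\eta,3\eta]$. Put $h=H_{tj}$. Given the matching, each of $R_t$ and $R_j$ has the form $\pm h'+W$. Here $|h'-h|\le3\eta$, and $W$ is an independent sum of signs with coefficients bounded by $6\eta$.

Let $\nu^2$ be the variance of $W$. For $|y|\ge1/3$, the Chebyshev and Berry–Esseen inequalities give

$$P(|W-y|<\eta)=O\big(\min(\nu^2,\eta/\nu)\big)=O(\eta^{2/3}).$$

If $|h|\le1/2$, the first term of (14) is therefore $1-o(1)$. If $|h|>1/2$, the term with $k=j$ is $1-o(1)$. This proves (14). ∎

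### 6.5 Proof of Theorem 4.1(b)

If $a_1,\ldots,a_N$ are exchangeable with zero sum and $(N,m)$ is an MMS pair, then

$$P\Big(\sum_{i\in A}a_i<0\Big)\le1-\frac mN.\tag{15}$$

Put $u_0=\bar Z_A-\bar Z_B$. The corrected MD has $w=u_0+v$. So $\langle w,v\rangle<0$ implies $\sum_{i\in A}(s_i-\bar s)<0$, where $\bar s$ is the average over $A\cup B$. The bound follows from (3) and (15).

Now assume (i) and $c=0$. By Lemma 3.1 and (4), with probability tending to one the SVM has $w=Qu_0+Qv$ and the points $Z_1,\ldots,Z_N$ are affinely independent. Let $b_1,\ldots,b_N$ be the gradients of their barycentric coordinates, taken within their affine hull. Set all $b_i=0$ if the points are dependent. These vectors are exchangeable and have zero sum.

The vector $\sum_{i\in A}b_i$ is the gradient of an affine function equal to one on $A$ and zero on $B$. It lies in $\mathcal C+\mathbb Ru_0$, is orthogonal to $\mathcal C$, and has inner product one with $u_0$. Hence it is a positive multiple of $Qu_0$.

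As $\langle Qv,v\rangle\ge0$, the inequality $\langle w,v\rangle<0$ implies $\sum_{i\in A}\langle b_i,v\rangle<0$. Apply (3) and (15) again. ∎

### 6.6 Proof of Theorem 5.1

Condition on $w$, and put $h=|\langle w,v\rangle|$, $a=|\langle w,Z_0-Z_m\rangle|$ and $b=|\langle w,Z_0-Z_N\rangle|$. Let $\chi(y)$ equal $1$, $1/2$ or $0$ according as $y$ is positive, zero or negative. Averaging over the class of the new datum and the exchange of $Z_m$ with $Z_N$, we obtain

$$4(1-e)=E\big[\chi(b+h-a)+\chi(|a-h|-b)+\chi(a+h-b)+\chi(|b-h|-a)\big].$$

The function $\chi$ is nondecreasing and $\chi(y)+\chi(-y)=1$. Since $|a-h|-b\ge-(b+h-a)$, the first two terms add up to at least one. The same holds for the last two. Hence $e\le1/2$.

Under either set of asymptotic hypotheses, $\langle Z_i,v\rangle$ and $\langle Z_i,Z_j\rangle$, $i\ne j$, are $o_p(\|v\|^2)$. For the first this follows from Chebyshev's inequality. For the second it follows from (i) by polarization, or from (2) because its variance is $\operatorname{tr}\Sigma_d^2$.

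Thus the mean difference $w$ satisfies $h/\|v\|^2\xrightarrow{P}1$, while $a$ and $b$ are $o_p(\|v\|^2)$. All four terms tend to one in probability, so $e\to0$. ∎

## 7 Conclusions

When the classes are translates and the sample sizes are equal, the four methods can misclassify almost three quarters of new data, and never more. Under the geometric representation, their worst-case limiting error jumps at $c=0$. It is zero for $0<c<\infty$ and lies between $(3n+1)/(4n+2)$ and $3/4$ for $c=0$. With very unequal sample sizes, the bias-corrected classifiers can be wrong almost always. The hold-out rule avoids both failures and remains consistent for every $c>0$.

These are worst-case results, and the mixtures that approach the bounds require very large dimensions. We have not determined whether $(3n+1)/(4n+2)$ is the exact worst case for each $n\ge2$. Its optimality up to $o(1/n)$ is proved only for MD. The upper bound for the bias-corrected classifiers is proved only for MMS pairs.
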